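# Nearly Tight Completeness-Latency Tradeoffs for Throughput Maximization in Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A server must choose which pages to broadcast, or which sensors to probe, in order to satisfy client requests within their time windows. Suppose it has $m$ channels and may answer a request up to $\Delta$ slots after its deadline. We determine, up to a polylogarithmic factor, how much of the optimal throughput an efficient offline algorithm must give up. Let $M=m+m^2\Delta^2$. We give a deterministic polynomial-time algorithm that loses an $O(\log^3(2M)/M)$ fraction. For every fixed $m$ and $\Delta$, we show that it is NP-hard to lose less than a $c/M$ fraction, where $c>0$ is an absolute constant. On one channel, completeness $1-\epsilon$ therefore costs an additive delay of $\epsilon^{-1/2}$, up to logarithmic factors, and the standard problem has no PTAS unless P = NP. We also show that $m+O(\log^3(2m))$ channels suffice to match the $m$-channel optimum in polynomial time with no delay. The algorithm for $\Delta\ge1$ uses the recent constructive solution of the Komlós problem.

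## 1 Introduction

A proxy server that collects sensor readings for its clients can probe only a few sensors in each time step. Each query names a sensor and an interval of time, and one probe answers all open queries for that sensor. This is the throughput problem of broadcast scheduling, with sensors in the role of pages. If the operator wants nearly all of the achievable throughput from an efficient algorithm, there are two natural concessions to make: answer slightly late, or pay for a few more probes per step. In this paper we ask how large these concessions have to be.

Throughput maximization is NP-hard [6]. Gandhi et al. [9] gave a $3/4$-approximation, which Im and Sviridenko [12] improved to $0.7759$. To our knowledge, an approximation scheme had not been ruled out.

Chekuri et al. [8] introduced the sensor application and studied both concessions. They showed that doubling the speed suffices to match the optimum. When the LP relaxation satisfies all requests, they showed that it also suffices to extend each window by its own length in both directions. Finally, they obtained in expectation $3/4$ of the fractional completeness at no more than the fractional latency. They closed by asking about the limits of LP rounding for this tradeoff, observing that better completeness has to be paid for in latency.

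We show that with hard deadlines no efficient algorithm can bring the completeness arbitrarily close to the optimum, unless P = NP. We therefore measure latency by the delay past the deadline, and we find the rate at which this delay buys completeness.

### 1.1 Problem Definitions

There are $n$ pages and time slots $1,\dots,T$. A request $J$ specifies a page $p_J$, a window $[a_J,d_J]$ and a weight $w_J\ge0$. A server with $m$ *channels* broadcasts at most $m$ pages in each slot. More generally, a server of *rate* $\sigma\ge1$ broadcasts at most $\lfloor\sigma t\rfloor-\lfloor\sigma(t-1)\rfloor$ pages in slot $t$.

For an integer $\Delta\ge0$, request $J$ is *$\Delta$-satisfied* if $p_J$ is broadcast in $[a_J,d_J+\Delta]$. Slots up to $T+\Delta$ may be used for this. When $\Delta=0$ we say that $J$ is *satisfied*. We study the following questions.

1. Maximizing throughput (MAX-THP): Find an $m$-channel schedule that satisfies the largest total weight. We denote this weight by $\mathrm{OPT}_m$.
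2. Completeness-latency tradeoff: A *$(\rho,\Delta)$-approximation* finds an $m$-channel schedule that $\Delta$-satisfies weight at least $\rho\cdot\mathrm{OPT}_m$. How close to 1 can $\rho$ be?
3. Resource augmentation: How many channels, or what rate, does an algorithm need to obtain $\mathrm{OPT}_m$?

All problems are offline. We use a time-indexed LP, so polynomial time means polynomial in the input length, $T$, $m$ and $\Delta$. Logarithms are to base 2, and all hidden constants are absolute. Throughout,
$$M=m+m^2\Delta^2 .$$

### 1.2 Outline of Results

**Completeness-Latency Tradeoff:** Our main result locates the best achievable ratio for all $m\ge1$ and $\Delta\ge0$. There are absolute constants $c,C>0$ for which the following hold.

- There is a deterministic polynomial-time $(1-C\log^3(2M)/M,\ \Delta)$-approximation (Theorems 2 and 3).
- For every fixed $m$ and $\Delta$, there is no polynomial-time $(1-c/M,\ \Delta)$-approximation unless P = NP. This holds even with unit weights, on instances where all requests can be satisfied (Theorem 5).

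On one channel the loss is thus $1/\Delta^2$ up to logarithmic factors, whatever the number of pages and the lengths of the windows. The case $m=1$, $\Delta=0$ of the lower bound shows that MAX-THP is APX-hard. The lower bound also holds unconditionally against the LP relaxation (Corollary 2). The upper bound is informative only for large $M$, and it does not improve the ratio of [12] for $m=1$, $\Delta=0$.

**Resource Augmentation:** Doubling the speed is far more than is needed when $m$ is large. We obtain $\mathrm{OPT}_m$ in polynomial time, with no delay, on $m+O(\log^3(2m))$ channels (Theorem 3). For comparison, rounding the pages independently can overload a typical slot by order $\sqrt m$. The same bound holds for unimodal profits and for total response time (Corollary 1). If efficiency is ignored, one extra channel is enough to reach the LP value (Theorem 4).

On one channel, rate $1+\epsilon$ and delay $O(\epsilon^{-1/2}\log^{3/2}(1/\epsilon))$ suffice to obtain $\mathrm{OPT}_1$ (Theorem 1). For small fixed $\epsilon$, delay $\Omega(\epsilon^{-1/2})$ is necessary unless P = NP (Corollary 3).

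**Techniques and Earlier Work:** In a half-integral solution, a page can keep either its odd or its even half-broadcasts. One extra broadcast lets it switch between the two. Allowing a switch every $k$ steps costs a $1/k$ fraction of the capacity and leaves a balancing problem with $k$-sparse vectors, whose discrepancy is about $\sqrt k$. This explains the exponent 2, and our reduction shows that no algorithm can do better.

Several ingredients come from earlier work. Repeated halving goes back to Lovász, Spencer and Vesztergombi [14]. Bansal, Coppersmith and Sviridenko [5] cut the fractional broadcasts of a page into blocks with separate offsets. Bansal et al. [4] connected broadcast scheduling to discrepancy, obtaining algorithms and hardness for average response time. Section 3.3 alternates linear algebra with cutting, as Alon and Graur [3] do for necklace splitting. They bound the total number of cuts, whereas we need a bound in every slot that does not depend on $T$. Our reduction amplifies a constant gap with a matrix of high discrepancy, an idea of Charikar, Newman and Nikolov [7]. Here the matrix must also withstand a schedule that changes its coloring over time.

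## 2 Preliminaries

### 2.1 An LP Relaxation for MAX-THP

Let $y_p^{(t)}$ be the amount of page $p$ broadcast in slot $t$. The relaxation of [8, 9], written for $m$ channels, is

$$\text{maximize}\quad \mathrm{val}(y)=\sum_J w_J\min\Big(1,\sum_{t=a_J}^{d_J}y_{p_J}^{(t)}\Big)\qquad\text{subject to}\quad \sum_p y_p^{(t)}\le m\ \ \forall t,\quad y\ge0. \tag{1}$$

It becomes a linear program after adding one variable per request. Its value $\mathrm{LP}_m$ is at least $\mathrm{OPT}_m$.

### 2.2 Three Known Results

**(K) Sparse vector balancing.** *There is an absolute constant $\kappa$ and a deterministic polynomial-time algorithm that, given a $\{0,\pm1\}$-matrix $A$ with at most $s$ nonzero entries per column, finds a $\pm1$ vector $z$ with $\|Az\|_\infty\le\kappa\sqrt s$.*

This is a special case of the Komlós bound, proved by Guo, Fang and Lu [10] and made algorithmic by them in the real-RAM model [11]. Li [13] obtained polynomial bit complexity; see also [1]. We use (K) only in Section 3.2.

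**(F) Fair splitting of paths** (Alishahi and Meunier [2]). *If the vertices of a path are partitioned into classes $V_1,V_2,\dots$, there are disjoint independent sets $S_1,S_2$ with $|S_i\cap V_j|\ge|V_j|/2-1$ for all $i,j$.*

We use (F) only in Section 3.4.

**(P) Three-dimensional matching** (Petrank [15]). An instance has three disjoint *parts* of $N$ elements each, and a family of triples, each containing one element of every part. Every element is in at most three triples. *For some constant $\gamma\in(0,1/2]$, it is NP-hard to distinguish instances with $N$ disjoint triples from instances with at most $(1-\gamma)N$ disjoint triples.*

## 3 Throughput Maximization

### 3.1 Rounding by Repeated Halving

A *token* is a pair consisting of a page and a slot. A set of tokens may contain several copies of a pair, and we treat the copies as distinct. We fix an order on all tokens in which the slots are non-decreasing. Two tokens of a set $V$ are *neighbors* if they are consecutive among the tokens of the same page in $V$.

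Let $V(J)$ be the set of tokens of page $p_J$ in the window of $J$. For a power of two $q$, we think of each token as $1/q$ of a broadcast and define
$$\mathrm{val}_q(V)=\sum_J w_J\min(1,|V(J)|/q).$$
A *splitting* of $V$ is a pair of sets $V^+,V^-$ with union $V$, each of which contains at least one of every two neighbors.

**Lemma 1** *Let $q\ge2$. Every splitting satisfies $\mathrm{val}_{q/2}(V^+)+\mathrm{val}_{q/2}(V^-)\ge2\,\mathrm{val}_q(V)$. Moreover, if $|V(J)|\ge q$ then $|V^\pm(J)|\ge q/2$.*

**Proof:** Let $u=|V(J)|$ and $u^\pm=|V^\pm(J)|$. The tokens of $V(J)$ are consecutive tokens of one page, so $u^\pm\ge\lfloor u/2\rfloor$. If $u\ge q$, both numbers are at least $q/2$. Suppose $u<q$. Since $u^++u^-\ge u$, one of them is at least $\lceil u/2\rceil$, and $\lceil u/2\rceil\le q/2$. In both cases $\min(u^+,q/2)+\min(u^-,q/2)\ge\min(u,q)$. Multiply by $2w_J/q$ and sum over $J$. □

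All our algorithms have the following form, where $y$ is an optimal solution of (1) and $q_0$ is a power of two.

> **Algorithm: HALVE**
> 1. Let $V_{q_0}$ contain $\lceil q_0y_p^{(t)}\rceil$ tokens for each page $p$ and slot $t$.
> 2. For $q=q_0,q_0/2,\dots,2$, compute a splitting of $V_q$. Let $V_{q/2}$ be the side with the larger $\mathrm{val}_{q/2}$.
> 3. Return $V_1$.

We read $V_1$ as a *tentative schedule*, that is, a set of broadcasts that may exceed the capacity. By Lemma 1 it satisfies weight at least $\mathrm{LP}_m$, and it satisfies every request that $y$ satisfies fully. It remains to choose the splittings so that the load is controlled.

We do this by designating a set $A\subseteq V$ of *anchors*. Removing the anchors breaks the token sequence of each page into maximal runs, which we call *pieces*. Give the non-anchors signs $x_e=\pm1$ that alternate along each piece. There are two ways to do this per piece. Then
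$$V^\pm=A\cup\{e\notin A:x_e=\pm1\}$$
is a splitting. For $U\subseteq V$ write $x(U)=\sum_{e\in U\setminus A}x_e$. We have
$$|V^\pm\cap U|=\tfrac12\big(|U|+|A\cap U|\pm x(U)\big). \tag{2}$$

**Lemma 2** *Suppose $V$ is partitioned into blocks of at most $k$ tokens. In polynomial time we can choose at most one anchor per block so that every piece has fewer than $2k$ tokens.*

**Proof:** Divide the sequence of each page into runs of exactly $k$ tokens and a remainder of fewer than $k$. Any $j$ runs contain $jk$ tokens and hence meet at least $j$ blocks. By Hall's theorem we can choose one token from each run, all in different blocks. A piece contains no complete run, so it has at most $2k-2$ tokens. □

### 3.2 Throughput Maximization with Relaxed Deadlines

When broadcasts may be delayed, the relevant quantity is the load of intervals of time.

**Lemma 3** *Let $k\ge2$ be a power of two. In time polynomial in $|V|$ and $\log k$ we can find a splitting such that every interval $U$ of the order on $V$ satisfies*
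$$|V^\pm\cap U|\le\tfrac12\Big(1+\frac{C_1}k\Big)|U|+C_1\sqrt k\,\log^{3/2}k,$$
*where $C_1$ is an absolute constant.*

**Proof:** Apply Lemma 2 to blocks of $k$ consecutive tokens. Then $|A\cap U|\le|U|/k+2$.

Let $h=2\log k$. Form a matrix with one row for each dyadic interval $I$ of the order of length $1,2,4,\dots,2^h$, and one column for each piece $P$. Fix one alternating signing of $P$, and let the entry be the sum of these signs over $P\cap I$. The tokens of $P\cap I$ are consecutive in $P$, so the entry is $0$ or $\pm1$. Each token lies in $h+1$ of the intervals, so a column has at most $2k(h+1)$ nonzero entries.

By (K), we can keep or reverse the signing of each piece so that $|x(I)|\le\delta$ for every row $I$, where $\delta=\kappa\sqrt{2k(h+1)}$. The interval $U$ is a disjoint union of at most $|U|/k^2+2h$ dyadic intervals of these lengths. Hence
$$|x(U)|\le\delta\,(|U|/k^2+2h)=O(|U|/k)+O(\sqrt k\log^{3/2}k).$$
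The lemma now follows from (2). □

Fix a power of two $k\ge2$. Run HALVE with $nk\le q_0<2nk$, and split $V_q$ using Lemma 3 with parameter $kq$. Consider any $\ell$ consecutive slots, and let $\lambda_q$ be the number of tokens of $V_q$ in them, divided by $q$. Initially $\lambda_{q_0}\le(m+n/q_0)\ell\le(1+1/k)m\ell$, and
$$\lambda_{q/2}\le\Big(1+\frac{C_1}{kq}\Big)\lambda_q+2C_1\sqrt{k/q}\,\log^{3/2}(kq).$$
Over $q=2,4,8,\dots$, the multiplicative factors have product at most $e^{C_1/k}$, and the additive terms sum to $O(\sqrt k\log^{3/2}k)$. So, for an absolute constant $C_2\ge1$, the tentative schedule has at most
$$\Big(1+\frac{C_2}k\Big)m\ell+C_2\sqrt k\,\log^{3/2}k \tag{3}$$
broadcasts in any $\ell$ consecutive slots. The next lemma turns such a bound into a feasible schedule.

**Lemma 4** *Suppose a tentative schedule has at most $\sigma\ell+B$ broadcasts in any $\ell$ consecutive slots, for all $\ell$.*

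*(a) If $\sigma\ge1$, a server of rate $\sigma$ can make all these broadcasts, each with delay at most $\lceil B/\sigma\rceil$.*

*(b) For any integer $j\ge2$, we can delete broadcasts so that at least a $1-1/j$ fraction of the satisfied weight is kept, and at most $(1-1/j)\sigma\ell+B+1$ broadcasts remain in any $\ell$ consecutive slots.*

**Proof:** (a) Make the broadcasts in first-in-first-out order, and let $\Delta=\lceil B/\sigma\rceil$. Suppose a broadcast $e$ planned for slot $t$ is still waiting after slot $t+\Delta$. Let $t_0\le t$ be the smallest slot such that all capacity in $[t_0,t+\Delta]$ is used on broadcasts preceding $e$. No broadcast planned before $t_0$ is waiting at the start of $t_0$, so all of these were planned in $[t_0,t]$. With $\ell=t-t_0+1$, there are more than $\sigma(\ell+\Delta)-1$ of them. Together with $e$ this gives more than $\sigma\ell+B$, a contradiction.

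(b) Credit each satisfied request to one broadcast that satisfies it. Number the broadcasts in time order, and delete the residue class modulo $j$ with the least credit. Of any $u$ consecutive broadcasts, at most $(1-1/j)u+1$ remain. □

Taking $k$ to be the smallest power of two with $k\ge C_2/\epsilon$ in (3), and applying Lemma 4(a), gives the first result.

**Theorem 1** *Let $0<\epsilon\le1/2$. A deterministic algorithm, polynomial also in $1/\epsilon$, finds a schedule of rate $(1+\epsilon)m$ that $\Delta$-satisfies weight at least $\mathrm{LP}_m$, where $\Delta=\lceil O(\epsilon^{-1/2}\log^{3/2}(1/\epsilon))/m\rceil$.*

To avoid extra speed, let $\Delta\ge1$ be given. We may assume that $m\Delta$ exceeds a large constant, since otherwise the bound below is vacuous. Let $k$ be the largest power of two with $C_2\sqrt k\log^{3/2}k+1\le m\Delta$. Then $k=\Theta((m\Delta)^2/\log^3(m\Delta))$.

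Apply Lemma 4(b) with $j=\lfloor k/C_2\rfloor$. Since $(1-1/j)(1+C_2/k)\le1$, at most $m\ell+m\Delta$ broadcasts remain in any $\ell$ consecutive slots. Lemma 4(a) schedules them on $m$ channels with delay at most $\Delta$. The loss is $1/j=O(1/k)$, and $(m\Delta)^2\le M\le2(m\Delta)^2$. We have proved:

**Theorem 2** *For $\Delta\ge1$, a deterministic polynomial-time algorithm finds an $m$-channel schedule that $\Delta$-satisfies weight at least $(1-O(\log^3(2M)/M))\,\mathrm{LP}_m$.*

### 3.3 A 1-Approximation with Polylogarithmically Many Extra Channels

With hard deadlines each slot must be balanced separately. Choosing the anchors in advance is now too wasteful, so we create them only when linear algebra makes no further progress.

**Lemma 5** *Suppose every slot contains at most $H$ tokens of $V$, where $H\ge2$. In polynomial time we can find a splitting in which each side has at most $n_t/2+O(\log^3H)$ tokens in slot $t$, where $n_t$ is the number of tokens of $V$ in that slot.*

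**Proof:** Start with the anchors given by Lemma 2, with the slots as blocks. Every piece has fewer than $2H$ tokens. We maintain values $x_e\in[-1,1]$ for all tokens, initially zero, with two invariants:

- neighbors in the same piece have opposite values;
- the values in each slot, including those of the anchors, sum to zero.

Once a token is an anchor, its value never changes. A token is *live* if it is not an anchor and $|x_e|<1$. The tokens of a piece are either all live or all not live, so we can speak of live pieces. A slot is live if it contains a live token. Let $s$ be the number of live slots. While live tokens exist, we apply one of two steps.

*Rounding step.* Suppose there are more than $s$ live pieces. The changes to live tokens that preserve the invariants are described by a homogeneous system with one unknown per live piece and one equation per live slot. It has a nonzero solution. Move along this solution until some piece reaches the values $\pm1$.

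*Cutting step.* Suppose there are at most $s$ live pieces. For a live token $e$, let $\alpha(e)$ and $\beta(e)$ be its positions in its piece, counted from the left and from the right, starting at 1. Partition each live piece into *segments* of the two forms
$$\{e:\alpha(e)\le\beta(e),\ 2^j\le\alpha(e)<2^{j+1}\},\qquad\{e:\beta(e)<\alpha(e),\ 2^j\le\beta(e)<2^{j+1}\}.$$
Let $L=\lceil2\log H\rceil+3$. A piece has at most $L$ segments, so there are at most $Ls$ segments in all.

Let $d_t$ be the number of live tokens in slot $t$, and give each of them mass $1/d_t$. The total mass is $s$. Repeatedly discard the remaining tokens of any slot $t$ with fewer than $d_t/4$ remaining, and of any segment whose remaining mass is below $1/(4L)$. The discarded mass is at most $s/4+Ls/(4L)=s/2$, so some tokens survive.

Let each segment with surviving tokens distribute one unit among them in proportion to their mass. A token in slot $t$ receives at most $4L/d_t$, so a slot receives at most $4L$. By integrality of flows, we can choose one surviving token from each such segment, with at most $4L$ chosen in any slot. Make the chosen tokens anchors. Discarding was only a means of making this choice, and all other live tokens stay live.

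*Counting the anchors.* Define $\phi(e)=1+\log(\alpha(e)\beta(e))$ for live tokens and $\phi(e)=0$ for all others. For live tokens $1\le\phi(e)\le L$, and $\phi(e)$ never increases.

We claim that when a token $f$ becomes an anchor, $\phi(e)$ drops by at least 1 for every $e$ in the segment of $f$. This is clear for $e=f$. By symmetry, assume the segment is of the first form.

- If $f$ precedes $e$, the new value of $\alpha(e)$ is at most $\alpha(e)-\alpha(f)<\alpha(e)/2$.
- If $f$ follows $e$, the new value of $\beta(e)$ is at most $\alpha(f)-\alpha(e)<\alpha(f)/2\le\beta(f)/2<\beta(e)/2$.

This proves the claim.

Let $\Phi_t$ be the sum of $\phi$ over slot $t$. If the slot receives an anchor in a cutting step, it has at least $d_t/4$ surviving tokens, and the segment of each of them receives an anchor. Hence $\Phi_t$ drops by at least $d_t/4\ge\Phi_t/(4L)$. Initially $\Phi_t\le HL$, and $\Phi_t\ge1$ while the slot is live. So the slot receives anchors in at most $1+4L\ln(HL)$ cutting steps. Its final number of anchors is
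$$a_t\le1+4L\,(1+4L\ln(HL))=O(\log^3H).$$

At the end every non-anchor has value $\pm1$. By the second invariant, the non-anchors in slot $t$ sum to at most $a_t$ in absolute value. By (2), each side has at most $n_t/2+a_t$ tokens there.

Every step reduces the number of live tokens, so there are at most $|V|$ steps. A rounding step can use an integer direction of polynomial bit length, and it multiplies the common denominator of $x$ by one entry of that direction. Thus all numbers have polynomial bit length. □

Run HALVE with $n\le q_0<2n$, using Lemma 5. Let $\mu_q$ be the largest number of tokens of $V_q$ in a slot, divided by $q$. Initially $\mu_{q_0}\le m+1$. Let $b$ be a large integer constant. As long as $\mu_q\le bm$, we may take $H=qbm$ and obtain
$$\mu_{q/2}\le\mu_q+O\big(\log^3(qbm)/q\big).$$
These increments sum to $O(\log^3(2bm))$, with a hidden constant independent of $b$. For large enough $b$, the quantity $m+1+O(\log^3(2bm))$ is at most $bm$ for all $m\ge1$. By induction the assumption $\mu_q\le bm$ therefore holds throughout, and $V_1$ uses at most $m'=m+O(\log^3(2m))$ channels.

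To return to $m$ channels, credit each satisfied request to one broadcast, and keep the $m$ broadcasts with the most credit in each slot. This keeps an $m/m'$ fraction of the weight.

**Theorem 3** *A deterministic polynomial-time algorithm finds a schedule on $m+O(\log^3(2m))$ channels that satisfies weight at least $\mathrm{LP}_m$. It also finds an $m$-channel schedule that satisfies weight at least $(1-O(\log^3(2m)/m))\,\mathrm{LP}_m$.*

Two other objectives reduce to weighted windows. The slicing reduction of [8] replaces a non-negative unimodal profit function by its level sets, which are intervals.

For total response time, take $T$ to be the last arrival time plus $n$, so that an optimal schedule serves all requests by time $T$. The response time of a request arriving at $a$ is the number of $\tau\in[a,T]$ for which $[a,\tau]$ contains no broadcast of its page. We create a unit-weight request for each such window, and require in (1) that the window $[a,T]$ be fully satisfied. HALVE preserves this requirement.

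**Corollary 1** *For non-negative unimodal profits, and for total response time, we can find in polynomial time a schedule on $m+O(\log^3(2m))$ channels that is at least as good as the optimal $m$-channel schedule.*

### 3.4 One Extra Channel Without Efficiency

For existence alone, Lemma 5 can be replaced by (F). Concatenate the token sequences of all pages into one path, and let the classes be the slots. The complements of $S_1$ and $S_2$ form a splitting in which each side has at most $n_t/2+1$ tokens in slot $t$. Thus each halving step reduces $n_t-2$ to at most half its previous value.

Start HALVE with $\lfloor q_0y_p^{(t)}\rfloor$ tokens instead of the ceiling. Each slot ends with at most $2+(q_0m-2)/q_0<m+2$ tokens, and hence with at most $m+1$. The satisfied weight is at least $\mathrm{val}(\lfloor q_0y\rfloor/q_0)$, which tends to $\mathrm{LP}_m$ as $q_0$ grows. There are only finitely many schedules, so one of them attains $\mathrm{LP}_m$. Dropping the broadcast with the least credit from each overfull slot gives the second statement below.

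**Theorem 4** *For every instance, $\mathrm{OPT}_{m+1}\ge\mathrm{LP}_m$ and $\mathrm{OPT}_m\ge\frac m{m+1}\mathrm{LP}_m$.*

## 4 The Completeness-Latency Tradeoff: A Lower Bound

The main result of this section is the following.

**Theorem 5** *There is an absolute constant $c>0$ such that, for all fixed $m\ge1$ and $\Delta\ge0$, it is NP-hard to distinguish the following two kinds of unit-weight instances:*

- *some $m$-channel schedule satisfies all requests;*
- *every $m$-channel schedule $\Delta$-satisfies less than a $1-c/M$ fraction of the requests.*

We first treat one channel, with every window widened by a fixed number $\Lambda\ge1$ of slots on both sides.

The reduction uses a sign matrix whose discrepancy stays large even when the coloring may change from row to row. For a matrix $Z$ with rows $Z_1,\dots,Z_R$, let $\nu(Z)$ be the number of nonzero entries of $Z_1$. Let $K(Z)$ be the number of pairs $(r,g)$ with $Z_{r,g}\ne Z_{r+1,g}$.

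**Lemma 6** *Let $D$ be a power of two and $R=512D$. There is a matrix $\xi\in\{\pm1\}^{R\times D}$ such that every $Z\in\{-1,0,\dots,5\}^{R\times D}$ satisfies*
$$\sum_{r=1}^R|\langle\xi_r,Z_r\rangle|\ \ge\ R\Big(\tfrac1{16}\sqrt{\nu(Z)}-60\sqrt{K(Z)}\Big).$$

The proof is in Appendix A.

### 4.1 The Construction

Let $\gamma$ be the constant in (P). Fix $\eta>0$ with $\eta\le\gamma/144$ and $60\sqrt{12\eta}+3\eta\le\gamma/400$. Let $D$ be the smallest power of two that is at least $(4800\Lambda/\gamma)^2$, and let $R=512D$. Thus $R=O(\Lambda^2)$. Since $\Lambda$ is fixed, the matrix $\xi$ can be found by exhaustive search. Put $E=2\Lambda(6R+2)$.

Take an instance of (P). We may assume that every element is in some triple, since otherwise there is clearly no perfect matching. Duplicate every triple, so that each element $v$ has degree $2\le\deg(v)\le6$. By taking disjoint copies, make $N$ a multiple of $D$ with $E\le\eta N$. These changes preserve the gap. The triples will be our $n\le6N$ pages. Divide each part into *groups* of $D$ elements, and number the elements of each group $1,\dots,D$.

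The time line consists of $6R+2$ *zones*, with $2\Lambda$ additional slots between consecutive zones.

1. The *initial zone* has $n-N$ slots.
2. For each of the three parts in turn there are $R$ *rounds*. A round consists of an opening zone followed by a closing zone.
   - The *opening zone* of round $r$ has one slot for each element of the part, arranged group by group. Within a group, the elements $g$ with $\xi_{r,g}=+1$ come first, followed by those with $\xi_{r,g}=-1$. We call these two sets of consecutive slots *stretches*.
   - The *closing zone* has $\deg(v)-1$ consecutive slots for each element $v$ of the part, for a total of $n-N$.
3. The *final zone* has $N$ slots.

Each page has one *station* in every zone. In the initial and final zones, its station is the whole zone. In any other zone, its station consists of the slots of the element that the triple has in the current part. Number the stations of a page $0,\dots,6R+1$, so that the stations in opening zones are odd.

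For $i=0,\dots,6R$, the page has a unit-weight request, called request $i$, whose window runs from the first slot of station $i$ to the last slot of station $i+1$. The total number of requests is $Q=n(6R+1)=O(\Lambda^2N)$. The zones contain $n(3R+1)$ slots, so $T\le2Q$.

**Lemma 7** *If there is a perfect matching, one channel can satisfy all requests.*

**Proof:** Broadcast the matched triples once in each of their odd stations, and the other triples once in each of their even stations. An element $v$ is in one matched triple and $\deg(v)-1$ unmatched ones, and there are $N$ matched triples in total. So the broadcasts fill the zones exactly. Every window contains an odd and an even station of its page. □

### 4.2 Soundness

**Lemma 8** *Suppose there are at most $(1-\gamma)N$ disjoint triples. Then every single-channel schedule misses more than $\eta N$ requests, even after every window is widened by $\Lambda$ slots on both sides.*

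**Proof:** Suppose a schedule misses $F\le\eta N$ of the widened windows. Widen all zones and stations by $\Lambda$ on both sides as well. The widened zones partition $[1-\Lambda,T+\Lambda]$, which has $n(3R+1)+E$ slots. We call the zones and stations numbered $1,\dots,6R$ *inner*. A broadcast in the widened inner station $i$ of its page serves requests $i-1$ and $i$. Any other broadcast serves at most one request.

*Step 1: pages rarely switch parity.* For $1\le i\le6R$, let $u_{p,i}=1$ if page $p$ is broadcast in its widened station $i$, and call one such broadcast *good*. Otherwise let $u_{p,i}=0$. Let $G$ be the number of good broadcasts. The number of slots in the widened inner zones that hold no good broadcast is
$$\omega=3Rn+12R\Lambda-G.$$
For $1\le i<6R$, call request $i$ of page $p$ a *defect* if $u_{p,i}=u_{p,i+1}$. Let $b_0$ and $b_1$ count the defects with common value 0 and 1, and let $b=b_0+b_1$.

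The good broadcasts serve $2G-b_1$ distinct requests. Each other broadcast serves at most one further request. Hence
$$Q-F\le(2G-b_1)+(n(3R+1)+E-G)\le Q+2E-\omega-b_1,$$
which gives $\omega+b_1\le F+2E$.

A defect with common value 0 is either missed or served by a broadcast that is not good and lies in the widened inner zones. Each such broadcast serves at most one of these defects, so $b_0\le F+\omega$. We obtain
$$\omega\le3\eta N,\qquad b\le2F+2E\le4\eta N. \tag{4}$$

*Step 2: every stretch is nearly balanced.* For an element $v$, let $i$ be the index of the opening zone in round $r$ of its part, and set
$$Z_{r,v}=\sum_{p\ni v}u_{p,i}-1\ \in\{-1,\dots,5\}.$$
Let $Z^\Gamma$ be the $R\times D$ matrix formed by the columns of a group $\Gamma$.

Consider a stretch $S$ in round $r$, and let $\omega_S$ be the number of its slots that hold no good broadcast. The good broadcasts belonging to stations in $S$ lie within distance $\Lambda$ of $S$, so there are at most $|S|+2\Lambda$ of them. Conversely, a good broadcast in $S$, outside its first and last $\Lambda$ slots, belongs to a station in $S$. So there are at least $|S|-2\Lambda-\omega_S$ of them. Therefore
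$$\Big|\sum_{v\in S}Z_{r,v}\Big|\le2\Lambda+\omega_S .$$
The inner product $\langle\xi_r,Z^\Gamma_r\rangle$ is the difference of these sums for the two stretches of $\Gamma$. There are $3N/D$ groups, so by (4),
$$\sum_\Gamma\sum_r|\langle\xi_r,Z^\Gamma_r\rangle|\le\frac{12\Lambda RN}D+\omega\le\frac{RN}{\sqrt D}\Big(\frac\gamma{400}+3\eta\Big). \tag{5}$$

*Step 3: the stretches cannot be this well balanced.* If $Z_{r,v}\ne Z_{r+1,v}$, then some page containing $v$ has a defect between its opening stations in these two rounds. Each defect accounts for at most one such change, so $\sum_\Gamma K(Z^\Gamma)\le b$.

Let $X=\{p:u_{p,1}=1\}$, and call an element *bad* if it is not in exactly one triple of $X$. Remove from $X$ all triples that contain an element covered more than once. What remains is a matching of size at least $N$ minus six times the number of bad elements. Hence at least $\gamma N/6$ elements are bad.

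A page without defects has the same value of $u$ at all its opening stations. So $Z_{1,v}\ne0$ for every bad element $v$ that is in no page with a defect. It follows that
$$\sum_\Gamma\nu(Z^\Gamma)\ge\gamma N/6-3b\ge\gamma N/12.$$
Now apply Lemma 6 to every group. We have $\sqrt{\nu(Z^\Gamma)}\ge\nu(Z^\Gamma)/\sqrt D$, and by Cauchy–Schwarz $\sum_\Gamma\sqrt{K(Z^\Gamma)}\le\sqrt{3Nb/D}$. Therefore
$$\sum_\Gamma\sum_r|\langle\xi_r,Z^\Gamma_r\rangle|\ge\frac{RN}{\sqrt D}\Big(\frac\gamma{192}-60\sqrt{12\eta}\Big).$$
Together with (5) and the choice of $\eta$, this gives $\gamma/192\le\gamma/200$, a contradiction. □

**Proof of Theorem 5:** First let $\Delta\ge1$. Use the construction with $\Lambda=m(\Delta+1)$, and merge every $m$ consecutive slots into one. A window $[a,d]$ becomes $[\lceil a/m\rceil,\lceil d/m\rceil]$. The schedule of Lemma 7 becomes an $m$-channel schedule that satisfies all requests.

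Conversely, take any $m$-channel schedule and spread the broadcasts of slot $t$ over the original slots $m(t-1)+1,\dots,mt$. A $\Delta$-satisfied request is then served within distance $\Lambda$ of its original window. By Lemma 8, the fraction of requests missed exceeds $\eta N/Q=\Omega(1/\Lambda^2)$, and $\Lambda^2\le4M$.

Now let $\Delta=0$, so that $M=m$. Use the construction with $\Lambda=1$. For each slot add $m-1$ new pages, each with two requests whose window is that slot alone. With a perfect matching, $m$ channels satisfy everything.

No broadcast satisfies more than two requests. So any schedule can be changed, without lowering its throughput, to broadcast every new page in its slot. This leaves one channel for the original pages. In the case of Lemma 8, more than $\eta N$ requests are missed out of $Q+2(m-1)T=O(mN)$. □

The construction also gives an integrality gap. Take disjoint copies of the instance whose triples are $000,011,101,110$. Every element has degree two, so no duplication is needed. Any two triples of a copy intersect, so there are at most $N/2$ disjoint triples and Lemma 8 applies. On the other hand, giving every page total amount $1/2$ in each of its stations is a fractional schedule that satisfies all requests. Both transformations in the last proof preserve this property.

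**Corollary 2** *For all $m\ge1$ and $\Delta\ge0$ there is an instance on which every $m$-channel schedule $\Delta$-satisfies weight less than $(1-c/M)\,\mathrm{LP}_m$. With Theorem 4, the worst-case ratio $\mathrm{OPT}_m/\mathrm{LP}_m$ is $1-\Theta(1/m)$.*

Finally, a little extra speed does not avoid the lower bound. A schedule of rate $1+\epsilon$, with $\epsilon\le1/2$, has at most $(1+\epsilon)\ell+1$ broadcasts in $\ell$ consecutive slots. Apply Lemma 4(b) with $j=\lfloor1/\epsilon\rfloor$ to the windows extended by $\Delta$, and then apply Lemma 4(a). This gives a single-channel schedule, at the cost of two more slots of delay and at most a $2\epsilon$ fraction of the weight. Theorem 5 with delay $\Delta+2$ now yields the following.

**Corollary 3** *There is an absolute constant $c'>0$ with the following property. Fix $\Delta\ge0$ and $0<\epsilon\le c'/(\Delta+1)^2$. Unless P = NP, no polynomial-time algorithm always finds a schedule of rate $1+\epsilon$ that $\Delta$-satisfies weight at least $(1-\epsilon)\mathrm{OPT}_1$.*

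## 5 Conclusions

We have shown that the loss in throughput with $m$ channels and delay $\Delta$ is $1/(m+m^2\Delta^2)$, up to a factor of $O(\log^3(2M))$. We do not know whether this factor can be removed. In particular, Theorem 4 shows that one extra channel always suffices to reach the LP value, but its proof is topological. It would be interesting to achieve $m+O(1)$ channels in polynomial time.

Our constants are far from optimized. The best approximation ratio for one channel with hard deadlines is now bounded away from 1, assuming P ≠ NP, but its value remains open.

## A Omitted Proofs

**Proof of Lemma 6:** Choose the entries of $\xi$ independently and uniformly. We show that two properties hold together with positive probability.

*Fixed colorings.* Fix a nonzero $z\in\{-1,\dots,5\}^D$. We have $\mathrm E\langle\xi_r,z\rangle^2=\|z\|_2^2$ and $\mathrm E\langle\xi_r,z\rangle^4\le3\|z\|_2^4$. By the Paley–Zygmund inequality, $|\langle\xi_r,z\rangle|\ge\|z\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, this holds in at least $R/8$ rows, except with probability $e^{-R/128}=e^{-4D}$. There are $7^D\le e^{2D}$ choices of $z$. So, except with probability $e^{-2D}$, all of them satisfy
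$$\sum_r|\langle\xi_r,z\rangle|\ge R\|z\|_2/16. \tag{6}$$

*Sparse corrections.* Write $R=2^h$. For $0\le s\le h$, divide each column into $2^s$ intervals of $R/2^s$ rows, called *$s$-cells*. For $s\ge1$, let $\mathcal W_s$ be the set of integer matrices with entries in $[-6,6]$ that are constant on every $s$-cell and nonzero on at most $D$ of them. There are $2^sD$ such cells, so $|\mathcal W_s|\le(e2^s)^D12^D\le e^{5sD}$.

For fixed $W\in\mathcal W_s$ and $\tau\in\{\pm1\}^R$, Hoeffding's inequality gives
$$\Pr\Big[\sum_r\tau_r\langle\xi_r,W_r\rangle>2\sqrt{sR}\,\|W\|_F\Big]\le e^{-2sR},$$
where $\|W\|_F$ is the Frobenius norm. Take a union bound over $\tau$, $W$ and $s$. Except with probability $\sum_{s\ge1}2^Re^{5sD-2sR}\le\sum_{s\ge1}e^{-sR}$, every $s\ge1$ and $W\in\mathcal W_s$ satisfy
$$\sum_r|\langle\xi_r,W_r\rangle|\le2\sqrt{sR}\,\|W\|_F. \tag{7}$$
The two failure probabilities sum to less than 1. Fix a matrix $\xi$ that satisfies (6) and (7).

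Now let $Z$ be given, and let $K=K(Z)$. If $K>D$, the claimed lower bound is negative, so assume $K\le D$. Let $Z^{(s)}$ be obtained by replacing all entries of each $s$-cell by the first entry of that cell. Then every row of $Z^{(0)}$ equals $Z_1$, and $Z^{(h)}=Z$.

The difference $W^{(s)}=Z^{(s)}-Z^{(s-1)}$ is constant on $s$-cells. It vanishes on the first half of every $(s-1)$-cell. It is nonzero on the second half only if $Z$ changes inside that $(s-1)$-cell. So it is nonzero on at most $K$ of the $s$-cells, which gives $W^{(s)}\in\mathcal W_s$ and $\|W^{(s)}\|_F\le6\sqrt{KR/2^s}$. By (6), (7) and the triangle inequality,
$$\sum_r|\langle\xi_r,Z_r\rangle|\ge\frac R{16}\sqrt{\nu(Z)}-12R\sqrt K\sum_{s\ge1}\sqrt{s/2^s}.$$
The last sum is less than 5, which completes the proof. □
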